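# How Many Points per Curve Does a Kernel Two-Sample Test Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel two-sample test of Wynne and Duncan acts on whole functions, but each of the $n$ functions in a sample is recorded at only $N$ points. We determine how large $N$ must be for some statistic to reproduce the fully observed one. The functions are defined on $[0,1]^d$, have Hölder smoothness $\tau=sd$ and are evaluated without noise. On a common mesh the known sufficient condition $N^s\gg\sqrt n$ is necessary. With random locations and a smoothing kernel, $N$ may be replaced by $N!$, which gives the sharp threshold $\log n/(2s\log\log n)$. For the kernel built on the $L^2$ norm, this threshold governs estimation when $s>1/4$, and testing when $d=1$ and $\tau>3/4$. In all remaining cases we find the exact power of $n$ that is required.

## 1 Introduction

Kernel two-sample tests compare distributions through their Maximum Mean Discrepancy (MMD) [5]. Wynne and Duncan [13] extended these tests to random functions using the SE-$T$ kernel $k(x,y)=\exp(-\frac12\|T(x-y)\|^2)$. To handle discrete data they reconstruct each function, and they prove that the central limit theorem for the statistic survives if the mean reconstruction error is $o(n^{-1/2})$ [13, Theorem 5]. At smoothness $\tau$ this asks for $N\gg n^{d/(2\tau)}$ points per function. For Brownian paths, that is more points per curve than there are curves. We ask whether this cost belongs to the problem or only to the method.

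The effect of discretisation on functional two-sample tests was studied by Hall and Van Keilegom [6]. Zhu and Wang [15] explain why equality of laws is hard to test from sparse data, and test marginal distributions instead. For mean and covariance functions the transition from sparse to dense sampling occurs at a power of $n$ [3, 14], and Cai and Yuan [3] showed that common and independent designs behave differently. In nonlinear panel models, slightly more than $\log n$ observations per unit can suffice for average effects [1]. None of these works gives a threshold for the MMD, which depends on the entire law of an infinite-dimensional object.

We make three contributions, summarised in the table below, where $s=\tau/d$ and
$$N_*=\frac{\log n}{2s\log\log n}.$$

1. We show that the condition of [13] cannot be improved on a common mesh, and that no design, even an adaptive one, can work with fewer than $(1-o(1))N_*$ points per function.
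2. We construct debiased feature maps which attain $N_*$, including its constant, from uniform random locations.
3. For $T=I$ we show that estimation and testing have different thresholds, and we compute both.

| Design and kernel | Estimation | Testing |
|---|---|---|
| common mesh, bounded $T\ne0$ | $n^{1/(2s)}$ | $n^{1/(2s)}$ |
| random, Hilbert–Schmidt $T\neq0$ | $N_*$ | $N_*$ |
| random, $T=I$, $s<\frac14$ | $n^{\frac{1-4s}{8s(1+2s)}}$ | $n^{\frac1{4s(1+2s)}}$ |
| random, $T=I$, $s>\frac14$, with $s\le\frac12$ or $d\ge2$ | $N_*$ | $n^{\frac1{4s(1+2s)}}$ |
| random, $T=I$, $d=1$, $\frac12<s<\frac34$ | $N_*$ | $n^{\frac{3-4s}{8s}}$ |
| random, $T=I$, $d=1$, $s>\frac34$ | $N_*$ | $N_*$ |

Several of our tools are borrowed. Estimating the exponential of an integral through a power series is a Monte Carlo technique [12], combined with a control variate in [8]. Taylor expansion about a pilot estimate is used for smooth functionals in [4, 9]. The exponent $1/4$ is familiar from quadratic functionals [2], and truncating products of frequencies comes from higher-order influence functions [10]. The lower bounds use the classical fact that parity cannot be seen from a proper subset of the bits, and mixtures in the manner of Ingster [7].

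Section 2 sets up the problem and Section 3 gives lower bounds valid for every $T$. Section 4 constructs the statistics, Section 5 states the thresholds and Section 6 concludes. All proofs are in the Appendix.

## 2 Maximum Mean Discrepancy for Discretely Observed Functions

### 2.1 Functions and Kernels

Let $\mathcal D=[0,1]^d$ and $\mathcal X=L^2(\mathcal D)$. Fix $\tau,B>0$ and put $s=\tau/d$ and $\ell=\lceil\tau\rceil-1$. The Hölder norm $\|x\|_\tau$ is the sum of the suprema of the derivatives of order at most $\ell$ and the $(\tau-\ell)$-Hölder constants of those of order $\ell$. Define
$$\mathcal P_\tau=\{P:\ \mathbb E_{x\sim P}\exp(\|x\|_\tau^2/B^2)\le2\}.$$
By Fernique's theorem, any Gaussian process with such paths belongs to $\mathcal P_\tau$ when $B$ is large.

We write $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$ for random elements. Constants $c,C$ may depend on $d,\tau,B,T$ and on fixed auxiliary exponents. Throughout $\mathcal P_\tau$,
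$$\big\|\,\|x\|_\tau^{\,j}\big\|_2\le C^j\sqrt{j!},\qquad j\ge1.\tag{1}$$

The operator $T$ is bounded, linear and nonzero. Hilbert–Schmidt operators give *smoothing kernels*, such as the CEXP kernel of [13]. The choice $T=I$ gives their ID kernel, for which a bandwidth only changes $B$.

### 2.2 Equivalence with the Fully Observed Statistic

Let $\Phi$ be a feature map of $k$ into a real Hilbert space. For independent samples $x_1,\dots,x_n\sim P$ and $y_1,\dots,y_n\sim Q$, the usual unbiased estimator of $\mathrm{MMD}^2=\mathrm{MMD}(P,Q)^2$ is
$$\widehat M_n=\frac1{n(n-1)}\sum_{i\ne j}\langle\Phi(x_i)-\Phi(y_i),\Phi(x_j)-\Phi(y_j)\rangle.\tag{2}$$
Its standard deviation is at most $C\sigma_n$, where $\sigma_n=n^{-1/2}\mathrm{MMD}+n^{-1}$.

Each function is evaluated exactly at $N=N(n)$ known points. On a *common mesh* these points are deterministic and shared by all functions. With *random locations* they are all independent, uniform on $\mathcal D$ and independent of the functions.

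**Definition 1.** A statistic $\widetilde M_n$ of the discrete data is *estimation-equivalent* if $\sqrt n(\widetilde M_n-\widehat M_n)\to0$, and *test-equivalent* if $(\widetilde M_n-\widehat M_n)/\sigma_n\to0$. Both limits are in probability, uniformly over $P,Q\in\mathcal P_\tau$.

Estimation-equivalence gives the conclusion of [13, Theorem 5], with the same variance. Test-equivalence is stronger. It also preserves the limit laws under the null hypothesis and under alternatives with $\mathrm{MMD}=O(n^{-1/2})$.

### 2.3 Approximate Feature Maps

For a square-integrable random element $\xi$ of a Hilbert space, put
$$[\xi]=\|\mathbb E\,\xi\otimes\xi\|_{HS}^{1/2}.$$
This is the Schatten 4-norm of the operator $f\mapsto\langle\xi,f\rangle$, so it is a norm. The following properties are immediate.

- **(P1)** $[\xi]\le\|\xi\|_2$, and $[A\xi]\le\|A\|[\xi]$ for a bounded operator $A$.
- **(P2)** For independent $\xi,\xi'$ we have $[\xi\otimes\xi']=[\xi][\xi']$ and $\|\langle\xi,\xi'\rangle\|_2\le[\xi][\xi']$.
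- **(P3)** $[\xi]$ is at most the $L^2$ norm of its conditional version given any $\sigma$-field.
- **(P4)** If $\xi$ lies in a fixed $D$-dimensional subspace and $\operatorname{Var}\langle\xi,f\rangle\le v$ for unit vectors $f$, then $[\xi]\le\|\mathbb E\xi\|+D^{1/4}v^{1/2}$.

Our statistics replace each $\Phi(x)$ in (2) by an element $\widetilde\Phi$ computed from the data on $x$ alone. Put $W=\widetilde\Phi-\Phi(x)$ and let $x'$ be an independent function. Taking suprema over the laws of $x$ and $x'$ in $\mathcal P_\tau$, define
$$e_1=\sup\|\mathbb EW\|,\quad e_2=\sup\,[W],\quad e_3=\sup|\mathbb E\langle W,\Phi(x')\rangle|,\quad e_4=\sup\|\langle W,\Phi(x')\rangle\|_2.$$

**Lemma 1.** *(a) If $e_1=o(n^{-1/2})$ and $e_2\to0$, the statistic is test-equivalent.*

*(b) If $e_1=o(n^{-1/4})$, $e_2=o(n^{1/4})$, $e_3=o(n^{-1/2})$ and $e_4\to0$, it is estimation-equivalent.*

## 3 Limits of Discrete Observation

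On a common mesh, reconstruction is optimal.

**Theorem 1.** *If $N^s/\sqrt n\to\infty$, inserting piecewise polynomial interpolants from a regular mesh into (2) gives a test-equivalent statistic. Otherwise, no statistic based on any common mesh is estimation-equivalent.*

The obstruction is a perturbation hidden between the mesh points, which random locations would find. The next obstruction applies to every design.

**Theorem 2.** *For each $N\ge1$ there are $P_+,P_-,Q\in\mathcal P_\tau$ with the following properties. Any $N$ evaluations of a function, even at adaptively chosen points, have the same law under $P_+$ and $P_-$. Moreover,*
$$|\mathrm{MMD}(P_+,Q)^2-\mathrm{MMD}(P_-,Q)^2|\ge c^N(N!)^{-s},\qquad \mathrm{MMD}(P_+,P_-)\ge c^N(N!)^{-s}.$$
*Consequently no statistic is estimation-equivalent if $N\le(1-\varepsilon)N_*$ for a fixed $\varepsilon>0$.*

## 4 Debiased Feature Maps

From now on the locations are random. We spend a small share of the points on a rough reconstruction. The others estimate the terms of a series for $\Phi(x)$ centred at that reconstruction.

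### 4.1 The Pilot Reconstruction

Let $N_0=\lceil N/\log N\rceil$, let $m$ be the largest $d$-th power not exceeding $N/\log^3N$, and put $\delta=m^{-s}$. Divide $\mathcal D$ into $m$ equal cubes, called cells.

**Lemma 2.** *There is an event $\mathcal E$, determined by the first $N_0$ locations, with $\mathbb P(\mathcal E)\to1$ as $N\to\infty$. On $\mathcal E$, the first $N_0$ observations determine a function $\hat x$ which is a polynomial of degree at most $\ell$ on each cell. The residual $r=x-\hat x$ satisfies, for $t,t'$ in the same cell,*
$$\|r\|_\infty\le C\delta\|x\|_\tau,\qquad |r(t)-r(t')|\le C\delta\|x\|_\tau\,(m^{1/d}|t-t'|)^{\min(\tau,1)}.\tag{3}$$

We shall define an element $\Psi$ on $\mathcal E$ and take $\widetilde\Phi=\Psi\,1_{\mathcal E}/\mathbb P(\mathcal E)$. The residual is known at each of the remaining $N-N_0$ locations, which we call *fresh*.

### 4.2 Smoothing Kernels

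If $T$ is Hilbert–Schmidt, let $g$ be a jointly measurable centred Gaussian process with covariance operator $T^*T$. Then $\Phi(x)=e^{i\langle g,x\rangle}$ is a feature map into the square-integrable complex functions of $g$, viewed as a real Hilbert space. With fresh locations $t_1,\dots,t_q$, where $q=N-N_0$, define
$$\Psi=e^{i\langle g,\hat x\rangle}\sum_{j=0}^q\frac{i^j}{j!}\prod_{a=1}^jg(t_a)r(t_a).\tag{4}$$
Each fresh point removes one more order of bias.

### 4.3 The Identity Kernel

When $T=I$ the process $g$ is white noise and cannot be evaluated at points, so we separate frequencies. Take $\Phi(x)=k(\cdot,x)$ in the reproducing kernel Hilbert space.

Refine the cells dyadically into $m_l=2^{dl}m$ cubes of level $l\ge0$. Let $\Pi_l$ be the orthogonal projection onto piecewise polynomials of degree at most $\ell$ on these cubes. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$, with integral kernel $\Delta_l(t,t')$. Then
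$$k(y,x)=k(y,\hat x)\exp\Big(\sum_{l\ge0}\theta_l(y)\Big),\qquad\theta_l(y)=\langle\Delta_lr,y-\hat x\rangle-\tfrac12\|r\|^21_{\{l=0\}}.$$
A *word* $\mathbf l=(l_1,\dots,l_j)$ has length $j\ge0$ and weight $w=2^{d(l_1+\dots+l_j)}$. Expanding the exponential gives
$$\Phi(x)=\sum_{\mathbf l}\Theta_{\mathbf l},\qquad\Theta_{\mathbf l}=\frac1{j!}\,k(\cdot,\hat x)\,\theta_{l_1}\cdots\theta_{l_j}.\tag{5}$$

Fix a block size $p\le m$ and put $a_l=m_l^{-s}$. We use two estimators $\xi_l$ of $\Delta_lr$, each with a number $b_l$ that will measure its size. The *single-point estimator* uses $p$ fresh locations:
$$\xi_l=\frac1p\sum_{i=1}^pr(t_i)\Delta_l(t_i,\cdot),\qquad b_l=a_l+\delta\,m_l^{1/4}p^{-1/2}.\tag{6}$$
The *pair estimator*, for $d=1$ and $l\ge1$, uses $2p$ fresh locations:
$$\xi_l=\frac{m_{l-1}}{p^2}\sum_{i,i'=1}^p1_{\{t_i\sim t'_{i'}\}}\big(r(t_i)-r(t'_{i'})\big)\Delta_l(t_i,\cdot),\qquad b_l=a_l+\delta\,2^{-l\min(\tau,1)}m_l^{3/4}p^{-1}.\tag{7}$$
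Here $t\sim t'$ means that the two points lie in the same interval of level $l-1$.

Define $\tilde\theta_l$ from $\theta_l$ by replacing $\Delta_lr$ with $\xi_l$, and $\|r\|^2$ with $p^{-1}\sum_ir(t_i)^2$. Define $\widetilde\Theta_{\mathbf l}$ as in (5), using disjoint blocks of fresh locations for its $j$ factors. Different words may reuse the same locations. For a finite set $\mathcal S$ of words containing the empty word, put
$$\Psi=\sum_{\mathbf l\in\mathcal S}\widetilde\Theta_{\mathbf l}.$$

**Proposition 1.** *Work conditionally on $\mathcal E$. For a word of length $j\ge1$ and weight $w$, we have $\mathbb E[\widetilde\Theta_{\mathbf l}\mid x,\hat x]=\Theta_{\mathbf l}$, and:*

1. $\|\Theta_{\mathbf l}\|_2\le C^ja_{l_1}\cdots a_{l_j}=(C\delta)^jw^{-s}$;
2. $[\widetilde\Theta_{\mathbf l}]\le C^jb_{l_1}\cdots b_{l_j}$;
3. $\|\Theta_{\mathbf l}(x')\|_2\le(C\delta)^{j+1}w^{-2s}$ *if $w>1$;*
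4. $\|\widetilde\Theta_{\mathbf l}(x')\|_2\le(C\delta)^jw^{-s}$ *if only single-point estimators are used.*

## 5 Thresholds for Random Locations

Fix $\varepsilon>0$. The first result matches Theorem 2.

**Theorem 3.** *If $T$ is Hilbert–Schmidt and $N\ge(1+\varepsilon)N_*$, the statistic built from (4) is test-equivalent.*

To first order, $N_*$ solves $(N!)^s=\sqrt n$. In this sense $N$ random points are worth $N!$ mesh points. For $T=I$ the same holds for estimation unless the functions are very rough.

**Theorem 4.** *Let $T=I$.*

*(a) If $s>1/4$, an estimation-equivalent statistic exists when $N\ge(1+\varepsilon)N_*$, and none exists when $N\le(1-\varepsilon)N_*$.*

*(b) If $s\le1/4$, one exists when $N\ge n^{\beta_E+\varepsilon}$, and none exists when $N\le n^{\beta_E-\varepsilon}$, where*
$$\beta_E=\frac{1-4s}{8s(1+2s)}.$$

Testing is harder, because the fully observed test sees a mean shift of size $n^{-1/2}$ at every frequency the class allows.

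**Theorem 5.** *Let $T=I$.*

*(a) If $d=1$ and $s>3/4$, a test-equivalent statistic exists when $N\ge(1+\varepsilon)N_*$, and none exists when $N\le(1-\varepsilon)N_*$.*

*(b) Otherwise one exists when $N\ge n^{\beta_T+\varepsilon}$, and none exists when $N\le n^{\beta_T-\varepsilon}$, where*
$$\beta_T=\begin{cases}\dfrac{3-4s}{8s}&\text{if }d=1\text{ and }\frac12<s\le\frac34,\\[2mm]\dfrac1{4s(1+2s)}&\text{if }d\ge2\text{ or }s\le\frac12.\end{cases}$$

*Below these thresholds, no test of $P=Q$ against $\mathrm{MMD}^2\ge cn^{-1}\log n$ has both error probabilities tending to zero uniformly over $\mathcal P_\tau$, although a test based on $\widehat M_n$ does.*

The special behaviour of curves comes from locations that happen to fall close together. The difference of the two values removes the low frequencies of the curve. On a line such pairs are frequent enough to improve the exponent once $\tau>1/2$, and to remove the polynomial cost once $\tau>3/4$. In higher dimensions they are too rare.

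As an example, take curves with $\tau=1/2$. A common mesh needs $N\gg n$. With random locations, testing with the ID kernel needs $n^{1/4+o(1)}$ points. Testing with the CEXP kernel, or estimation with either kernel, needs $(1+o(1))\log n/\log\log n$ points.

## 6 Conclusion

The number of points that the kernel test needs depends on the design, on the operator $T$, and on whether the aim is to estimate the MMD or to detect small values of it. With random locations it is always far smaller than accurate reconstruction would require.

The results are asymptotic, and the tuning in Section 4 was chosen for the proofs rather than for practice. We have assumed exact evaluations and known $\tau$. There are two boundary cases: $s=1/4$ in Theorem 4, and $d=1$, $s=3/4$ in Theorem 5. In these we show only that the threshold lies between $(1-\varepsilon)N_*$ and $n^\varepsilon$ for every $\varepsilon>0$.

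## A Appendix

### A.1 Proof for Section 2

**Proof of Lemma 1.** Let $V_i=\Phi(x_i)-\Phi(y_i)$, and let $U_i$ be the error $W$ for $x_i$ minus that for $y_i$. Then $\widetilde M_n-\widehat M_n$ is a U-statistic with kernel
$$H=\langle U_1,V_2\rangle+\langle V_1,U_2\rangle+\langle U_1,U_2\rangle.$$
Its mean is $2\langle\mathbb EU,\mathbb EV\rangle+\|\mathbb EU\|^2$. Its conditional mean given the first argument is $H_1=\langle U_1,\mathbb EV\rangle+\langle V_1+U_1,\mathbb EU\rangle$. Hoeffding's variance formula gives
$$\|\widetilde M_n-\widehat M_n\|_2\le|\mathbb EH|+2n^{-1/2}\|H_1\|_2+2n^{-1}\|H\|_2.$$
Since $\|V_i\|\le2$ and $\|\mathbb EV\|=\mathrm{MMD}$, (P2) bounds this by a constant times
$$\min(e_3,e_1\mathrm{MMD})+e_1^2+\frac{\min(e_4,e_2\mathrm{MMD})+e_1(1+e_2)}{\sqrt n}+\frac{e_2(1+e_2)}n.$$
This is $o(\sigma_n)$ in case (a) and $o(n^{-1/2})$ in case (b). ∎

### A.2 Proofs for Section 3

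Fix $\phi\in C_c^\infty((0,1)^d)$ with $\int\phi=1$. For a $d$-th power $K$, divide $\mathcal D$ into $K$ equal cubes $I_\nu$, and let $\phi_\nu$ be $\phi$ dilated and translated to $I_\nu$. Then
$$\Big\|\sum_\nu c_\nu\phi_\nu\Big\|_\tau\le CK^s\max_\nu|c_\nu|.\tag{8}$$

**Lemma 3.** *There are a function $f$ with $\|f\|_\tau=1$ and a constant $c_0>0$ with the following property. For every $J\ge1$ there are smooth functions $v_1,\dots,v_J$ with disjoint supports such that $\langle Tv_i,Tf\rangle=c_0J^{-1-s}$, and $\|\sum_i\omega_iv_i\|_\tau\le1$ whenever all $|\omega_i|\le1$.*

*Proof.* Choose a polynomial $f$ with $Tf\ne0$ and $\|f\|_\tau=1$, and put $\psi=T^*Tf\ne0$. The operators $y\mapsto\sum_\nu K\langle\phi_\nu,y\rangle1_{I_\nu}$ are uniformly bounded on $\mathcal X$. As $K\to\infty$ they converge to the identity on continuous functions, and hence at $\psi$. So for all large $K$, at least $cK$ indices satisfy $|\langle\phi_\nu,\psi\rangle|\ge c/K$.

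Take $C_1J\le K\le2^dC_1J$ with $C_1$ large. For $J$ such indices, use the functions $c_0J^{-1-s}\phi_\nu/\langle\phi_\nu,\psi\rangle$. By (8), a small $c_0$ gives the norm bound. ∎

**Proof of Theorem 1.** Interpolation on a regular mesh gives $\|x-\hat x\|_\infty\le CN^{-s}\|x\|_\tau$. Since $\|\Phi(\hat x)-\Phi(x)\|\le\|T(\hat x-x)\|$, we have $e_1,e_2\le CN^{-s}$, and Lemma 1(a) applies.

Conversely, apply Lemma 3 with $J=2N$. At least $N$ of the $v_i$ vanish on the mesh. Let $v$ be $B/2$ times the sum of $N$ of these, and let $y=Bf/2$. The pairs of point masses at $(v,y)$ and at $(-v,y)$ belong to $\mathcal P_\tau$ and produce identical data. Their values of $\widehat M_n$ are $2-2k(\pm v,y)$, which differ by
$$4e^{-(\|Tv\|^2+\|Ty\|^2)/2}\sinh\langle Tv,Ty\rangle\ge cN^{-s}.$$
Estimation-equivalence therefore forces $\sqrt nN^{-s}\to0$. ∎

**Proof of Theorem 2.** Let $J\in\{N+1,N+2\}$ be odd, and put $x_\omega=\sqrt J\sum_i\omega_iv_i$ for $\omega\in\{\pm1\}^J$. Let $R_\pm$ be the law of $x_\omega$ when $\omega$ is uniform subject to $\prod_i\omega_i=\pm1$. Each evaluation reveals at most one sign, and any $J-1$ signs are independent and uniform under both laws. Hence $N$ evaluations, adaptive or not, have the same law under $R_+$ and $R_-$.

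For $0\le u\le\sqrt J$ put $z=\exp(2c_0uJ^{-1/2-s})$. Then
$$D(u):=\int k(x,uf)\,d(R_+-R_-)(x)=e^{-u^2\|Tf\|^2/2}z^{-J/2}A(z),$$
where
$$A(z)=2^{1-J}\sum_\omega\Big(\prod_i\omega_i\Big)e^{-\|Tx_\omega\|^2/2}z^{\#\{i:\,\omega_i=1\}}.$$
The polynomial $A$ has degree $J$. Both its leading coefficient and the factor multiplying it in $D(u)$ are at least $c^J$. As $u$ varies, $z$ covers an interval of length at least $2c_0J^{-s}$. By Chebyshev's theorem, a monic polynomial of degree $J$ reaches modulus $2(L/4)^J$ on any interval of length $L$. Hence some $u$ satisfies $|D(u)|\ge c^JJ^{-sJ}$.

With $\pi=e^{-J/B^2}$, define
$$P_\pm=(1-\pi)\delta_0+\pi R_\pm,\qquad Q=(1-\pi)\delta_0+\pi\delta_{uf}.$$
These laws lie in $\mathcal P_\tau$. Because $J$ is odd, the map $x\mapsto-x$ exchanges $P_+$ and $P_-$. Their mean embeddings therefore have equal norms, and $D(0)=0$. It follows that
$$\mathrm{MMD}(P_+,Q)^2-\mathrm{MMD}(P_-,Q)^2=-2\pi^2D(u),\qquad\mathrm{MMD}(P_+,P_-)\ge\pi|D(u)|.$$
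Since $J^J\le C^NN!$, both stated bounds follow.

If $N\le(1-\varepsilon)N_*$, these bounds are at least $n^{-(1-\varepsilon)/2-o(1)}$. An estimation-equivalent statistic would be within $O_P(n^{-1/2})$ of $\mathrm{MMD}^2$ under both $(P_+,Q)$ and $(P_-,Q)$. This is impossible, because it has the same law under the two pairs. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 2.** Fix points in $(0,1)^d$ that are unisolvent for polynomials of degree at most $\ell$. Surround them by disjoint closed balls, so small that every choice of one point from each ball is unisolvent. By compactness, the corresponding Lagrange polynomials have bounded coefficients.

Copy these balls into each cell, and let $\mathcal E$ be the event that every copy contains one of the first $N_0$ locations. Then $\mathbb P(\mathcal E^c)\le Cme^{-cN_0/m}\to0$. On $\mathcal E$, interpolate in each cell at the first location falling in each ball.

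On a cell, $r$ equals the Taylor remainder of $x$ minus the interpolant of that remainder. Both are bounded by $C\delta\|x\|_\tau$. If $\tau>1$, both have gradient at most $Cm^{1/d}\delta\|x\|_\tau$. If $\tau\le1$, then $\hat x$ is constant on the cell, so $r$ has the same increments as $x$. This gives (3). ∎

**Proof of Proposition 1.** Put $R=\|x\|_\tau$. The projections $\Pi_l$ act cube by cube and are uniformly bounded on $L^\infty$. Taylor's theorem therefore gives $\|\Delta_ly\|_\infty\le Ca_l\|y\|_\tau$ for $l\ge1$. Also $\Delta_l\hat x=0$ for $l\ge1$. Together with (3), this gives $\|\Delta_lr\|_\infty\le Ca_lR$ for all $l\ge0$.

*The estimators $\xi_l$.* Condition on $(x,\hat x)$. The estimator (6) has mean $\Delta_lr$. The estimator (7) has mean $\Delta_l(r-\bar r)$, where $\bar r$ averages $r$ over intervals of level $l-1$. This also equals $\Delta_lr$. Independence of the blocks now gives the first assertion.

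Let $f$ be a unit vector in the range of $\Delta_l$, which has dimension at most $Cm_l$. For (6),
$$\operatorname{Var}\langle\xi_l,f\rangle\le C\delta^2R^2/p.$$
For (7), $\langle\xi_l,f\rangle$ is a two-sample U-statistic with kernel $m_{l-1}1_{\{t\sim t'\}}(r(t)-r(t'))f(t)$. By (3), $|r(t)-r(t')|\le\Omega:=C\delta R2^{-l\min(\tau,1)}$ when $t\sim t'$. The two conditional means of the kernel thus have second moments at most $\Omega^2$, and the kernel has second moment at most $\Omega^2m_l$. Hence
$$\operatorname{Var}\langle\xi_l,f\rangle\le\Omega^2(2/p+m_l/p^2)\le3\Omega^2m_l/p^2.$$
In both cases (P4) gives $[\xi_l]\le Cb_lR$ conditionally.

*Parts 1 and 2.* We have
$$k(y,y')=k(y,\hat x)k(y',\hat x)\sum_{i\ge0}\frac{\langle y-\hat x,y'-\hat x\rangle^i}{i!}.$$
Hence, for $S\in\mathcal X^{\otimes i}$, the function $y\mapsto k(y,\hat x)\langle S,(y-\hat x)^{\otimes i}\rangle$ has RKHS norm at most $\sqrt{i!}\,\|S\|$; compare [13, Theorem 2].

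Each $\tilde\theta_l$ is the sum of the linear term $\langle\xi_l,\cdot-\hat x\rangle$ and a scalar of modulus at most $Ca_lR^2$. Expand the product according to which $i$ factors contribute their linear term. By (P1) and (P2), the conditional value of $[\widetilde\Theta_{\mathbf l}]$ is at most
$$C^jb_{l_1}\cdots b_{l_j}\sum_{i=0}^j\frac{R^{2j-i}}{\sqrt{i!}\,(j-i)!}.$$
By (1) and the multinomial bound $(2j-i)!\le9^j\,i!\,((j-i)!)^2$, the sum has $L^2$ norm at most $C^j$. Part 2 follows from (P3).

The same calculation with $\Delta_lr$ in place of $\xi_l$ bounds the norm of $\Theta_{\mathbf l}$ and gives part 1. In particular, (5) converges absolutely in $L^2$ when $\delta$ is small.

*Parts 3 and 4.* Put $\bar R=\|x\|_\tau+\|x'\|_\tau$. Then $|\theta_0(x')|\le C\delta\bar R^2$, and for $l\ge1$,
$$|\theta_l(x')|=|\langle\Delta_lx,\Delta_lx'\rangle|\le Ca_l^2\bar R^2.$$
For (6), the quantity $\langle\xi_l,x'-\hat x\rangle$ is an average of values of $r\cdot\Delta_l(x'-\hat x)$. So $|\tilde\theta_l(x')|\le Ca_l\bar R^2$ for all $l$. Multiply these bounds and use $k\le1$ and $\|\bar R^{2j}\|_2\le C^jj!$. In part 3, the extra factor $\delta$ comes from a letter $l\ge1$, which exists because $w>1$. ∎

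### A.4 Proofs for Section 5: Sufficiency

Write
$$W=\frac{1_{\mathcal E}}{\mathbb P(\mathcal E)}(\Psi-\Phi(x))+\Big(\frac{1_{\mathcal E}}{\mathbb P(\mathcal E)}-1\Big)\Phi(x).$$
The last term tends to zero in $L^2$, and it is centred because $\mathcal E$ is independent of $x$. It therefore suffices to check the conditions of Lemma 1 for $\Psi-\Phi(x)$ conditionally on $\mathcal E$. We use $e_1,\dots,e_4$ for these conditional quantities.

By discarding points, we may assume that $N=\lceil(1+\varepsilon)N_*\rceil$ or $N=\lceil n^{\beta+\varepsilon}\rceil$, with $\varepsilon$ small. In the first case we take $q=N-N_0$. Since $m=N^{1-o(1)}$, every constant $C$ satisfies
$$(C\delta)^q=n^{-(1+\varepsilon)/2+o(1)}=o(n^{-1/2}).$$
In the second case we take a constant $q$ so large that $\delta^q=o(n^{-1/2})$.

**Proof of Theorem 3.** Given $(x,\hat x,g)$, the $j$-th product in (4) has mean $\langle g,r\rangle^j$ and second moment at most $(\|g\|\|r\|_\infty)^{2j}$. Both $\|g\|$ and $\|x\|_\tau$ satisfy (1), so the $j$-th term of (4) has $L^2$ norm at most $(C\delta)^j$. The same bound holds for its conditional mean, which is the $j$-th term of
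$$\Phi(x)=e^{i\langle g,\hat x\rangle}\sum_{j\ge0}\frac{i^j\langle g,r\rangle^j}{j!}.$$
Hence $e_1\le\sum_{j>q}(C\delta)^j=o(n^{-1/2})$ and $e_2\le2\sum_{j\ge1}(C\delta)^j\to0$. Lemma 1(a) applies. ∎

**Proof of sufficiency in Theorems 4 and 5.** For any fixed $\eta>0$, the sum of $w^{-\eta}$ over words of length $j$ is at most $C^j$. Let $\mathcal S$ consist of the words with $j\le q$ and $w\le\Lambda$, where $\Lambda\ge1$. The bias is $-\sum_{\mathbf l\notin\mathcal S}\mathbb E\Theta_{\mathbf l}$. For small $\eta$ and large $n$, Proposition 1 gives
$$e_1\le(C\delta)^q+C\delta\Lambda^{-s+\eta},\qquad e_3\le(C\delta)^q+C\delta^2\Lambda^{-2s+\eta}.\tag{9}$$
If only single-point estimators are used, it also gives $e_4\le C\delta\to0$.

Suppose that $b_l\le a_l+\rho2^{\kappa dl}$ with $\rho\to0$ and $\kappa\ge0$. Expand the resulting bound for $b_{l_1}\cdots b_{l_j}$ into $2^j$ terms. One term is $\delta^jw^{-s}$. For $w\le\Lambda$, each of the others is at most $\rho(\rho+\delta)^{j-1}\Lambda^{\kappa+\eta}w^{-\eta}$. Summing over words,
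$$e_2\le C\delta+C\rho\Lambda^{\kappa+\eta}.\tag{10}$$

*Theorem 4(a).* Use (6) with $p=1$, so that $\kappa=1/4$ and $\rho=m^{1/4-s}\to0$. Take $\Lambda=n^\lambda$ with $1/(4s)<\lambda<1$. For small $\eta$, (9) and (10) give the conditions of Lemma 1(b).

*Theorems 4(b) and 5(b).* Take $p=m$. There are enough fresh points, since $2qm\le N-N_0$ for large $n$. If $d=1$ and $1/2<s\le3/4$, use (7) for all $l\ge1$ and put $\kappa=3/4-s$. Otherwise use (6) throughout and put $\kappa=1/4$. In both cases $\rho=m^{-s-1/4}$. With $\Lambda=n^\lambda/m$ and $\lambda>\beta+\varepsilon$, we obtain
$$e_1\le o(n^{-1/2})+Cn^{-\lambda(s-\eta)},\qquad e_3\le o(n^{-1/2})+Cn^{-\lambda(2s-\eta)},$$
$$e_2\le o(1)+n^{\lambda(\kappa+\eta)-(\beta+\varepsilon)(s+1/4+\kappa)+o(1)}.$$

For Theorem 4(b), we have $\beta_E(s+\frac12)=\frac1{16s}-\frac14$. Taking $\lambda$ slightly above $1/(4s)$ and then $\eta$ small gives the conditions of Lemma 1(b).

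For Theorem 5(b), we have $\beta_T(s+\frac14+\kappa)=\kappa/(2s)$. Taking $\lambda$ slightly above $1/(2s)$ and then $\eta$ small gives the conditions of Lemma 1(a).

*Theorem 5(a).* Take $p=1$. Levels with $m_l\le m^2$ use (6) and cost one point. The other levels use (7) and cost two points. Now let $\mathcal S$ consist of the words with total cost at most $q$ and weight at most $n$. Since $\tau>3/4$,
$$\sum_lb_l\le C\big(\delta+m^{1/2-\tau}+m^{3/4-\tau}\big)\to0.$$
Proposition 1 then gives $e_2\to0$.

The sum of $a_l$ is at most $C\delta$ over levels of cost one, and at most $C\delta^2$ over levels of cost two. There are at most $2^i$ sequences of ones and twos with sum $i$. Words of total cost $i$ therefore contribute at most $(C\delta)^i$ to the bias. Hence
$$e_1\le(C\delta)^q+C\delta n^{-s+\eta}=o(n^{-1/2}),$$
and Lemma 1(a) applies. ∎

### A.5 Proofs for Section 5: Necessity

In Theorems 4(a) and 5(a), necessity follows from Theorem 2. So does the last assertion of Theorem 5 in case (a), because $(P_+,P_+)$ and $(P_+,P_-)$ give the same law to the data.

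It remains to treat $N\le n^{\beta-\varepsilon}$, where $\beta>0$ is $\beta_E$ or $\beta_T$. Choose $\tau'=s'd>\tau$ with $2\tau'\notin\mathbb N$, so close to $\tau$ that $N\le n^{\beta(s')-\varepsilon/2}$. Put $\alpha_n=n^{-1/2}\log n$ for estimation and $\alpha_n=n^{-1}\log n$ for testing. Choose a $d$-th power $K$ with $K^{-2s'}\asymp\alpha_n$. Then $K\ge N$ for large $n$.

**Step 1: two hypotheses.** Let $G$ be a centred Matérn process of smoothness $\tau'$. Its paths have finite $\|\cdot\|_\tau$ norm, and its RKHS norm is equivalent to that of $W_2^{\tau'+d/2}(\mathbb R^d)$ [11]. By Fernique's theorem we may scale $G$ so that $\mathbb E\exp(2\|G\|_\tau^2/B^2)\le3/2$. Let
$$\mu=K^{-s'}\sum_{\nu=1}^K\zeta_\nu\phi_\nu,$$
where the $\zeta_\nu$ are standard normal variables, independent of each other and of $G$. By (8), $\|\mu\|_\tau\le CK^{s-s'}\max_\nu|\zeta_\nu|$, so $\mathbb E\exp(2\|\mu\|_\tau^2/B^2)\to1$.

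Under $H_0$, both $P$ and $Q$ are the law of $G+\mu$, so each function has its own copy of $\mu$. This law lies in $\mathcal P_\tau$ for large $n$.

Under $H_1$, a single $\mu$ is drawn and held fixed, and $P,Q$ are the laws of $G+\mu$ and $G-\mu$. With probability tending to one, both lie in $\mathcal P_\tau$ and $\|\mu\|^2\asymp\alpha_n$. On this event, writing $S$ for the covariance operator of $G$, the Gaussian formula [13, Theorem 7] gives
$$\mathrm{MMD}^2=2\det(I+2S)^{-1/2}\big(1-e^{-2\langle(I+2S)^{-1}\mu,\mu\rangle}\big)\ge c\alpha_n.$$

Thus $\widehat M_n/\alpha_n$ tends to zero in probability under $H_0$, and exceeds a positive constant with probability tending to one under $H_1$. An equivalent statistic of the relevant kind would do the same. All remaining claims therefore follow if the total variation distance between the two laws of the data tends to zero.

**Step 2: reduction to one function.** Condition on the locations. For the $i$-th of the $2n$ functions, let $A_i$ be the $N\times K$ matrix of values of the $\phi_\nu$ at its locations, and let $\Sigma_i$ be the covariance matrix of $G+\mu$ there.

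Under both hypotheses the data are centred Gaussian, with diagonal covariance blocks $\Sigma_i$. The other blocks vanish under $H_0$ and equal $\pm K^{-2s'}A_iA_{i'}^\top$ under $H_1$.

For centred Gaussians with covariances $\Sigma$ and $\Sigma'$, Pinsker's inequality gives $\mathrm{TV}\le2\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{HS}$, the bound being trivial when that norm exceeds $1/2$. With $F_i=A_i^\top\Sigma_i^{-1}A_i$, this reads
$$\mathrm{TV}^2\le4K^{-4s'}\sum_{i\ne i'}\operatorname{Tr}(F_iF_{i'}).\tag{11}$$

We shall define events $\mathcal G_i$, each determined by the locations of function $i$, which hold simultaneously with probability tending to one and satisfy
$$\|\mathbb E F_i1_{\mathcal G_i}\|_{\mathrm{op}}\le n^{o(1)}\,\Gamma/K,\qquad\Gamma=N^{1+2s'}+1_{\{d=1\}}N^2K^{2s'-1}.\tag{12}$$

**Step 3: proof of (12).** Drop the index $i$, fix a unit vector $u\in\mathbb R^K$, and write $\nu(j)$ for the cube containing $t_j$. Let $\|\cdot\|_*$ be the Sobolev–Slobodeckij norm of order $\tau'+d/2$. The matrix $\Sigma$ dominates the covariance matrix of $G$. The minimum-norm property of kernel interpolation therefore gives
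$$u^\top Fu\le C\|f\|_*^2$$
for every $f$ that agrees with $\sum_\nu u_\nu\phi_\nu$ at $t_1,\dots,t_N$.

Two facts follow from the integral definition of $\|\cdot\|_*$:

- For $h\le1$, $\|f(\cdot/h)\|_*^2\le h^{-2\tau'}\|f\|_*^2$.
- If no point lies in more than $L$ of the supports of the $f_j$, then $\|\sum_jf_j\|_*^2\le2L\sum_j\|f_j\|_*^2$.

Fix a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$.

*The case $d=1$.* Let $\mathcal G$ be the sure event. Let $h_j$ be the distance from $t_j$ to the nearest other location, with $h_1=1$ if $N=1$. Call an interval $I_\nu$ crowded if it contains a location with $h_j\le1/K$. Every other occupied interval contains exactly one location.

Let $f$ be the sum of $u_\nu\phi_\nu$ over crowded intervals and of $u_{\nu(j)}\phi_{\nu(j)}(t_j)\chi((\cdot-t_j)/h_j)$ over locations in uncrowded intervals. This function interpolates as required, and each of the two families has disjoint supports. Hence
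$$u^\top Fu\le C\sum_ju_{\nu(j)}^2\max(h_j,1/K)^{-2s'}.$$
Since $\mathbb P(h_j\le v\mid t_j)\le2Nv$ and $s'\ne1/2$,
$$\mathbb E\big[\max(h_j,1/K)^{-2s'}\mid t_j\big]\le N^{2s'}+CN\int_{1/K}^{1/N}v^{-2s'}dv\le C\big(N^{2s'}+NK^{2s'-1}\big).$$
As $\mathbb Eu_{\nu(j)}^2=1/K$, (12) follows.

*The case $d\ge2$.* Put $h=(N\log n)^{-1/d}$. Let $\mathcal G$ be the event that the locations are at least $(nN)^{-2}$ apart and that each has at most $\log n$ locations within distance $2h$. A union bound over the $2n$ functions shows that some $\mathcal G_i$ fails with probability at most
$$CnN^2(nN)^{-4}+2nN(C/\log n)^{\log n-1}\to0.$$
Define
$$f_j(t)=\chi\Big(\frac{t-t_j}h\Big)\prod_{a\ne j:\ |t_a-t_j|<h}\Big(1-\frac{(t-t_j)\cdot(t_a-t_j)}{|t_a-t_j|^2}\Big),$$
so that $f_j(t_a)=1_{\{a=j\}}$. Rescale by $h$ and apply the product rule to derivatives up to order $\lceil\tau'+d/2\rceil$. This gives
$$\|f_j\|_*^2\le Ch^{-2\tau'}\prod_{a\ne j:\ |t_a-t_j|<h}\frac{Ch^2}{|t_a-t_j|^2}.$$
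Given $t_j$, the expectation of the last product times $1_{\mathcal G}$ is at most
$$\Big(1+Ch^2\int_{(nN)^{-2}\le|v|<h}|v|^{-2}dv\Big)^N\le(1+Ch^d\log n)^N\le C.$$
Take $f=\sum_ju_{\nu(j)}\phi_{\nu(j)}(t_j)f_j$. On $\mathcal G$, no point lies in more than $\log n$ of the supports. Hence
$$\mathbb E[u^\top Fu\,1_{\mathcal G}]\le C(\log n)NK^{-1}(N\log n)^{2s'},$$
which proves (12).

**Step 4: conclusion.** The matrices $F_i1_{\mathcal G_i}$ are independent, positive semidefinite and of size $K\times K$. Averaging (11) over the locations and using (12), the total variation distance between the laws of the full data is at most
$$o(1)+n^{1+o(1)}\Big(\alpha_nN^{1+2s'}K^{-1/2}+1_{\{d=1\}}N^2K^{-3/2}\Big).$$

For testing, $K=n^{1/(2s')+o(1)}$. The first term tends to zero when the exponent of $N$ is below $\frac1{4s'(1+2s')}$, and the second when it is below $\frac{3-4s'}{8s'}$. For $d=1$ the smaller of these numbers is $\beta_T(s')$. For $d\ge2$ only the first condition is needed.

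For estimation, $K=n^{1/(4s')+o(1)}$ and $s'<1/4$. The second term is then dominated by the first, because $N\le K$. The first tends to zero when the exponent of $N$ is below $\frac{1-4s'}{8s'(1+2s')}=\beta_E(s')$.

By the choice of $s'$, the distance tends to zero in both cases. This completes the proofs of Theorems 4 and 5. ∎
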